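\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\sm}{\setminus}

\title{Antibiotics as tracers of household transmission:\\[4pt]
\large how many generic resistance traits identify a household chain from one survey?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A household survey made at one time shows that people and animals carry the same resistance, but it seems unable to show who gives it to whom. Such a survey, however, tests several antibiotics, and the corresponding traits may spread along the same contacts. We ask how many traits are needed to recover all transmission, acquisition and loss rates, up to the unit of time, from the stationary laws of a fully observed household Markov chain with $n$ nodes. We find the exact number for every matrix of positive transmission rates and almost all values of the other rates. If the traits share their loss rates, it is $3$ for $n=2$, $2$ for $n=3,4$, and $1$ for $n\ge5$. If each trait has its own loss rates, no number suffices for $n=2$, and it is $5$ for $n=3$, $2$ for $n=4$, and $1$ for $n\ge5$. With shared loss rates, two generic traits also identify every connected network with $n\ge3$. One trait identifies almost all rates on any connected directed graph with $n\ge5$. For a person and an animal with known loss rates, we give an explicit rule for the direction of transmission.
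\end{abstract}

\section{Introduction}\label{sec:intro}

Whether resistant bacteria pass mainly from animals to people or from people to animals decides where a One Health programme should act. The direction is seldom known: in a review of $45$ studies on \emph{E.~coli}, $25$ suggested transmission without specifying one \cite{muloi}. Household models of carriage \cite{ball} are usually fitted to repeated samples \cite{melegaro,haverkate}, which are expensive.

Soma et al.\ \cite{soma} describe the people, animals and soil of a household by a Markov chain, and calibrate it on a single survey in Tenkodogo, Burkina Faso. They take the two person--animal rates to be equal, on the ground that one survey cannot separate them. This is correct for one trait in one pair. But their estimation uses five antibiotics, with a common coupling and different outside rates. Each antibiotic is thus a tracer that enters the same network at different places. We ask how many such tracers determine the network.

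Recovering dynamics from a stationary law has been studied for other processes. For the asymmetric Ising model, Dettmer, Nguyen and Berg \cite{dettmer} bound the required number of spins from below by counting parameters, expand the law around a product measure, and reconstruct the couplings numerically. For linear stochastic differential equations, Gaussian noise gives identifiability only under restrictions on the graph \cite{dettling}, while Recke and Hansen \cite{recke} prove generic identifiability on every connected graph for non-Gaussian noise. Several environments with unknown shifts identify linear cyclic models \cite{backshift}, and interventions on the drift identify Ornstein--Uhlenbeck processes under graph and rank conditions \cite{saleh}. We borrow the count from \cite{dettmer}, the reduction to a rank and to spanning trees from \cite{recke}, and the use of unknown shifts from \cite{backshift}. These results do not cover the household chain, and we know of no earlier theorem that recovers its directed rates together with its unknown loss rates. Our contributions are as follows.
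\begin{enumerate}
\item For a person and an animal with known loss rates, one trait that is more frequent in people and one that is more frequent in animals always determine both transmission rates (Proposition~\ref{prop:pair}).
\item We find the exact number of generic traits that identify a household with positive transmission rates (Table~\ref{tab:main} and Corollary~\ref{cor:main}). In every case, the rates are identified as soon as there are as many equations as unknowns. The transmission matrix is arbitrary, not generic, so symmetric and homogeneous networks are included.
\item With shared loss rates, two generic traits suffice for every connected network with at least three nodes (Theorem~\ref{thm:C}). One trait suffices for almost all rates on any connected directed graph with at least five nodes (Theorem~\ref{thm:sparse}). The graph is not assumed known.
\item When these theorems apply, the survey gives an asymptotically normal estimator and a bound on the long-run effect of an intervention that holds for every strength of community feedback (Section~\ref{sec:use}).
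\end{enumerate}

\begin{table}[h]
\centering
\caption{Smallest number of generic traits that identify a household with positive transmission rates.}\label{tab:main}
\begin{tabular}{lcccc}
\toprule
Number of nodes & $2$ & $3$ & $4$ & $\ge5$\\
\midrule
Model C: loss rates common to all traits & $3$ & $2$ & $2$ & $1$\\
Model F: loss rates free for each trait & $\infty$ & $5$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} turns the question into a linear system, and Section~\ref{sec:pair} solves it for a pair. Section~\ref{sec:limit} computes its limit for large outside rates. The limit has poles at negative values of these rates, where its rank can be found for an arbitrary network; this gives the theorems of Section~\ref{sec:number}. Sections~\ref{sec:use} and~\ref{sec:discussion} treat applications and limitations.

\section{The model}\label{sec:model}

\subsection{One household and several traits}

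A household has a set $V$ of $n\ge2$ nodes, and $L$ traits are recorded at every node. As in \cite[Remark~2.2]{soma}, trait $t$ follows a Markov chain on $\{0,1\}^V$ in which node $k$ gains and loses the trait at the rates
\[
\alpha^t_k+\sum_{j\ne k}\beta_{jk}x_j\qquad\text{and}\qquad\gamma^t_k,
\]
with $\alpha^t_k,\gamma^t_k>0$ and $\beta_{jk}\ge0$. The outside rates $\alpha^t$ include the pressure of the community at its equilibrium. Let $\pi^t$ be the stationary law. We assume nothing about the dependence between traits.

In \emph{Model C}, the vector $\gamma^t=\gamma$ is unknown but common to the traits. This contains the model fitted in \cite[Appendix~A]{soma}. In \emph{Model F}, the $\gamma^t$ are unrelated, which allows for fitness costs and for selection by antibiotic use. We write $\theta$ for the vector of all rates. It is \emph{identified} if every parameter of the same model with the same laws $\pi^1,\dots,\pi^L$ is a multiple of $\theta$. Nothing more is possible, since a stationary law does not depend on the unit of time.

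Put $s_{jk}=\beta_{jk}+\beta_{kj}$. We call $\beta$ \emph{connected} or \emph{complete} if the graph with edges $\{jk:s_{jk}>0\}$ is so, and \emph{positive} if $\beta_{jk}>0$ for all $j\neq k$. \emph{Generic} means outside a proper algebraic subset, and hence for almost all values. For $A\subset V$ we write $v(A)=\sum_{k\in A}v_k$ for a vector $v$, and $s(A)$ for the sum of $s_{jk}$ over the pairs in $A$. We omit braces around small sets.

\subsection{The balance equations}

Fix a trait and drop its index. Let $h(A)$ be the stationary probability that no node of $A$ carries it, and let $\nu_k=\alpha_k+\gamma_k+\sum_j\beta_{jk}$. The functions $\prod_{k\in A}(1-x_k)$ form a basis of the functions on $\{0,1\}^V$. Applying a generator to them shows that $\pi$ is stationary for other rates $(\alpha',\beta',\gamma')$ if and only if
\begin{equation}\label{eq:balance}
F(A):=\sum_{k\in A}\Big[\gamma'_k\frac{h(A\sm k)}{h(A)}-\nu'_k+\sum_{j\ne k}\beta'_{jk}\frac{h(A\cup j)}{h(A)}\Big]=0\qquad(\emptyset\ne A\subset V).
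\end{equation}
These are the usual duality equations \cite{liggett}, read as equations for the rates. Let $\K$ be the linear space of real vectors $\theta'$, in the model considered, that satisfy them for all traits. It contains $\theta$. If $\dim\K=1$, then $\theta$ is identified. If $\beta$ is positive, the converse holds, because all points of $\K$ near $\theta$ are then admissible.

\begin{proposition}[Too few traits]\label{prop:lower}
If $\beta$ is positive and $L$ is smaller than the entry of Table~\ref{tab:main}, then $\theta$ is not identified.
\end{proposition}

\begin{proof}
There are $L(2^n-1)$ equations. There are $n^2+Ln$ unknowns in Model C and $n^2-n+2Ln$ in Model F. In each case concerned, the unknowns outnumber the equations by at least two.
\end{proof}

For the upper bounds we use two facts repeatedly. The rank of a matrix cannot drop under a small perturbation, so it may be bounded below by computing a limit, after invertible changes of the rows and columns. Also, a matrix with rational entries has generically at least the rank that it has at any one real point. By Cramer's rule $h$ is rational in $\theta$, so this point need not have positive rates.

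It is convenient to set $h(A)=g(A)\prod_{k\in A}\gamma_k/\nu_k$ and $\xi_k=\mathbf 1\{k\in A\}$. Then
\begin{equation}\label{eq:F}
F(A)=\sum_k\frac{\gamma'_k\nu_k}{\gamma_k}\,\xi_k\frac{g(A\sm k)}{g(A)}-\nu'(A)+s'(A)+\sum_{j\ne k}\frac{\beta'_{jk}\gamma_j}{\nu_j}\,\xi_k(1-\xi_j)\frac{g(A\cup j)}{g(A)}.
\end{equation}
Every function of $A$ is a unique combination of the monomials $\xi^B=\prod_{k\in B}\xi_k$, and its \emph{degree} refers to this expansion. The unknown $\nu'$ occurs only in the coefficients of degree one, which determine it. We may therefore discard $\nu'$ and keep the coefficients with $|B|\ge2$.

\section{One person and one animal}\label{sec:pair}

In this section $V=\{H,A\}$ and the loss rates are known. For each trait let $m_H,m_A$ be the prevalences, $p=\pi(x_A=1\mid x_H=0)$ and $q=\pi(x_H=1\mid x_A=0)$. Define the observable quantities
\[
\chi=\frac{p}{p+q},\qquad c=\frac{\operatorname{Cov}_\pi(x_H,x_A)}{(p+q)\,\pi(0,0)}\Big(\frac{\gamma_H}{1-m_H}+\frac{\gamma_A}{1-m_A}\Big).
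\]

\begin{proposition}[Direction of transmission]\label{prop:pair}
For every trait, $c=\chi\beta_{AH}+(1-\chi)\beta_{HA}$, and $\chi-\frac12$ has the sign of $m_A-m_H$. Hence, if trait $1$ is more frequent in animals and trait $2$ in people, both transmission rates are determined, and
\begin{equation}\label{eq:direction}
\beta_{AH}-\beta_{HA}=\frac{c^1-c^2}{\chi^1-\chi^2},\qquad \chi^1-\chi^2>0 .
\end{equation}
\end{proposition}

\begin{proof}
Subtracting the equations~\eqref{eq:balance} for $H$ and for $A$ from the equation for $HA$ gives
\[
\beta_{AH}\,p+\beta_{HA}\,q=\frac{h(HA)-h(H)h(A)}{h(HA)}\Big(\frac{\gamma_H}{h(H)}+\frac{\gamma_A}{h(A)}\Big).
\]
This is the first statement. Finally, $p-q$ has the sign of $\pi(0,1)-\pi(1,0)=m_A-m_H$.
\end{proof}

The number $c$ is the coupling obtained by solving the balance equations of one trait with $\beta_{HA}=\beta_{AH}$. Thus the rate from animals to people is the larger one exactly when this apparent coupling is larger for the trait that is more frequent in animals.

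\section{Large outside rates}\label{sec:limit}

Fix $\beta$, $\gamma$ and $z\in(0,\infty)^V$, and choose $\alpha$ so that $\nu=z/\varepsilon$. These rates are admissible for small $\varepsilon>0$. Put $y_k=\gamma_k/z_k$, and take as unknowns $s'$ and
\[
\rho_k=\gamma'_k/y_k,\qquad w_{jk}=-w_{kj}=\tfrac{\varepsilon}{2}(\beta'_{jk}-\beta'_{kj}).
\]
Write $s_B=s_{jk}$ if $B=jk$ and $s_B=0$ if $|B|\ge3$, and likewise for $s'$. Define numbers $\kappa_B$, for $|B|\ge2$, by
\begin{equation}\label{eq:kappa}
\sum_{k\in B}z_kQ_k^B=-s_B,\qquad Q_k^B=\sum_{\mathcal P}\prod_{C\in\mathcal P}(-\kappa_{C\cup k}),
\end{equation}
where $\mathcal P$ runs over the partitions of $B\sm k$. This is a recursion in which $\kappa_B$ has the coefficient $-z(B)$. Let $P_k^B$ be the same sum as $Q_k^B$ without the minus signs, with $P_k^{\{k\}}=1$.

\begin{lemma}[Limit system]\label{lem:limit}
For $|B|\ge2$, divide the coefficient of $\xi^B$ in~\eqref{eq:F} by $\varepsilon^{|B|-2}$. As $\varepsilon\to0$, the resulting linear equation converges to
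\begin{equation}\tag{$E_B$}
\sum_{k\in B}\rho_kQ_k^B+s'_B=\sum_{j,k\in B,\ j\ne k}y_jw_{jk}P_j^{B\sm k}.
\end{equation}
\end{lemma}

\begin{proof}
For $\theta'=\theta$, the equations $\varepsilon gF=0$ and $g(\emptyset)=1$ are linear in $g$. At $\varepsilon=0$ they are triangular, with the unique solution $g=1$. So $\ell=\log g=\sum_{m\ge1}\varepsilon^m\ell_m$ is analytic near $0$. With $\partial_kf(A)=f(A\cup k)-f(A\sm k)$, it satisfies
\[
\sum_kz_k\xi_k\big(e^{-\partial_k\ell}-1\big)+\varepsilon s(A)+\varepsilon^2\sum_{j\ne k}\beta_{jk}y_j\xi_k(1-\xi_j)e^{\partial_j\ell}=0 .
\]
We show by induction that $\deg\ell_m\le m+1$. At order $\varepsilon^m$, the first sum is $-\sum_kz_k\xi_k\partial_k\ell_m$ plus terms of degree at most $m+1$, and the last sum has degree at most $m$. The operator $\sum_kz_k\xi_k\partial_k$ multiplies $\xi^B$ by $z(B)$, which proves the claim.

It follows that the term of order $\varepsilon^m$ in $e^{\pm\partial_k\ell}$ has degree at most $m$. Its monomials of degree $m$ are products of disjoint monomials of top degree. If $\kappa_B$ denotes the coefficient of $\xi^B$ in $\ell_{|B|-1}$, the coefficient of $\varepsilon^{|B|-1}\xi^{B\sm k}$ is therefore $P_k^B$ in $e^{\partial_k\ell}$ and $Q^B_k$ in $e^{-\partial_k\ell}$. The displayed equation then gives~\eqref{eq:kappa}.

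In~\eqref{eq:F} we have $\gamma'_k\nu_k/\gamma_k=\rho_k/\varepsilon$ and $\beta'_{jk}\gamma_j/\nu_j=y_j(w_{jk}+\varepsilon s'_{jk}/2)$. Hence $\xi^B$ first occurs at order $\varepsilon^{|B|-2}$. At that order only the part $-\xi_j\xi_k$ of $\xi_k(1-\xi_j)$ contributes, and we obtain $(E_B)$.
\end{proof}

The limit system has the solution $(\rho,s',w)=(z,s,0)$, whose multiples we call \emph{trivial}. Equation $(E_B)$ involves only the nodes of $B$. For a pair, and for a triple $T$ with $ij=T\sm k$, it reads
\begin{gather}
(\rho_j+\rho_k)\kappa_{jk}+(y_j-y_k)w_{jk}=s'_{jk},\qquad\kappa_{jk}=\frac{s_{jk}}{z_j+z_k},\label{eq:E2}\\
\sum_{k\in T}\rho_k\kappa_{ik}\kappa_{jk}-\rho(T)\kappa_T=\sum_{k\in T}\kappa_{ij}(y_iw_{ik}+y_jw_{jk}).\label{eq:E3}
\end{gather}
The left side of~\eqref{eq:E3} vanishes when $\rho$ is a multiple of $z$. We now allow $z$ to have negative entries.

\begin{lemma}[Poles]\label{lem:pole}
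Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $|B|=3$, the network is connected on $B$, $z(B)=0$, and $z_k\neq0$ for $k\in B$.
\item[(ii)] $|B|=4$, the network is complete on $B$, and $z=(-3,1,1,1)$ on $B$.
\end{enumerate}
Then $(E_B)$, multiplied by $z(B)$, extends continuously to this point, where it is equivalent to $\rho(B)=0$.
\end{lemma}

\begin{proof}
No nonempty proper subset of $B$ has sum zero, so the only singular term of $(E_B)$ is $-\rho(B)\kappa_B$. We must check that $z(B)\kappa_B$ has a nonzero limit. In case (i), the limit is
\[
\sum_kz_k\kappa_{ik}\kappa_{jk}=\frac{\sum_kz_k^2s_{ik}s_{jk}}{\prod_{k\in B}z_k}\ne0 .
\]
In case (ii), $z(B)\kappa_B=\sum_kz_k\big[\sum_{i\ne k}\kappa_{ik}\kappa_{B\sm i}-\prod_{i\ne k}\kappa_{ik}\big]$. Expanding $\kappa_{B\sm i}$ gives a sum over the spanning trees of $B$. Each tree contributes the product of the $\kappa$ of its edges, times
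\[
z_k^2\sum_{i\ne k}\frac1{z(B\sm i)}-z_k\qquad\text{or}\qquad z_kz_m\Big(\frac1{z(B\sm i)}+\frac1{z(B\sm l)}\Big),
\]
for the star with centre $k$ or the path $i,k,m,l$ respectively. Call $0$ the node with $z_0=-3$. The contribution equals the product of the $s$ of the edges times $3$ for the star at $0$, $\frac13$ for another star, $\frac1{12}$ for a path ending at $0$, and $\frac34$ for another path. All terms are positive.
\end{proof}

\section{The number of traits}\label{sec:number}

Give each trait its own $z^t$, $y^t$ and $\rho^t$, with the same $\varepsilon$. The unknowns $s'$ and $w$ are shared. If the joint limit system has only trivial solutions at one positive point, Lemma~\ref{lem:limit} gives $\dim\K=1$ there for small $\varepsilon$, and hence generically. For the equations inside a fixed subset of nodes, we may test this at any real point, including the poles of Lemma~\ref{lem:pole}. Finitely many generic conditions obtained in this way hold together at some positive point.

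\begin{theorem}[Common loss rates]\label{thm:C}
In Model C, fix any connected $\beta$ and any $\gamma$. If $L\ge3$, or if $L\ge2$ and $n\ge3$, then $\dim\K=1$ for generic outside rates.
\end{theorem}

\begin{proof}
Here $\rho^t_k=\tau_kz^t_k$, with shared unknowns $\tau_k=\gamma'_k/\gamma_k$. Equation~\eqref{eq:E2} becomes
\begin{equation}\label{eq:pairC}
s_{jk}(\tau_j-\tau_k)\frac{z_j}{z_j+z_k}+w_{jk}\Big(\frac{\gamma_j}{z_j}-\frac{\gamma_k}{z_k}\Big)=s'_{jk}-\tau_ks_{jk}.
\end{equation}
The two functions of $z$ on the left and the constant function are linearly independent. Three generic traits therefore force $w=0$, $s'_{jk}=\tau_ks_{jk}$, and $\tau_j=\tau_k$ on every edge. By connectedness the solution is trivial.

Now take two traits and $n\ge3$. If $\tau_j=\tau_k$ and $y^1_j-y^1_k\ne y^2_j-y^2_k$, then~\eqref{eq:pairC} gives $w_{jk}=0$ and $s'_{jk}=\tau_ks_{jk}$. Let $T$ be a connected triple. Choose $z^1,z^2$ spanning the plane $z(T)=0$, with nonzero entries and with this inequality for each pair in $T$. By Lemma~\ref{lem:pole}, $\tau$ is orthogonal to the plane, so it is constant on $T$ and the solution is trivial on $T$. The same then holds for generic $z^1,z^2$ on all connected triples. Every edge lies in such a triple, so $\tau$ is constant on $V$, and~\eqref{eq:pairC} gives the conclusion for all pairs.
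\end{proof}

\begin{theorem}[Free loss rates]\label{thm:F}
In Model F, fix any complete $\beta$. Then $\dim\K=1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n=3$ and $L=5$, for all loss rates and generic outside rates;
\item[(ii)] $n=4$ and $L=2$, for generic loss and outside rates;
\item[(iii)] $n\ge5$ and $L=1$, for generic loss and outside rates.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For each trait, the three equations~\eqref{eq:E2} express $\rho$ linearly in terms of $(s',w)\in\mathbb R^6$. Then~\eqref{eq:E3} is one linear condition on $(s',w)$. Fix the loss rates of the trait, and suppose that $(s',w)$ satisfies this condition for all positive $z$. By rationality and Lemma~\ref{lem:pole}, $\rho(V)=0$ on the plane $z(V)=0$. With $jk=V\sm i$ and $W_{jk}=w_{jk}/s_{jk}$, this says that
\[
\sum_iz_i\frac{s'_{jk}}{s_{jk}}=\sum_iz_iW_{jk}\Big(\frac{\gamma_j}{z_j}-\frac{\gamma_k}{z_k}\Big)
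\]
on that plane. The two sides are homogeneous of degrees one and zero, so both vanish. From the left side, $s'$ is a multiple of $s$. The residue of the right side at $z_j=0$ gives $W_{jk}=W_{ji}$. So $W_{jk}$ depends on $j$ only, and antisymmetry on three nodes forces $W=0$.

Consequently, as long as the space of solutions $(s',w)$ has dimension at least two, the next $z^t$ can be chosen to lower it. Five traits reduce it from six to one.

\smallskip
In (ii) and (iii) the loss rates vary, so $y$ is a parameter independent of $z$. Number the nodes from $0$. By the \emph{ordered limit} we mean $y_k=\delta^k$ with $\delta\to0$, in the unknowns $U_{jk}=y_jw_{jk}$, $j<k$. The terms $y_kw_{kj}=-\delta^{k-j}U_{jk}$ disappear. If $\rho$ is a multiple of $z$, equation~\eqref{eq:E3} becomes
\begin{equation}\label{eq:ordered}
\kappa_{ij}(U_{ik}+U_{jk})+\kappa_{ik}U_{ij}=0\qquad(i<j<k).
\end{equation}

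(ii) Take $z=(-2,1,1,1)$ for both traits, $y=0$ for the first, and the ordered limit for the second. Lemma~\ref{lem:pole}, applied to the three triples containing $0$, gives $\rho^t=\lambda_tz$. Subtracting a trivial solution, we may assume $\lambda_1=0$. Then~\eqref{eq:E2} gives $s'=0$ for the first trait and $U_{jk}=-\lambda_2s_{jk}$ for the second. The coefficients of~\eqref{eq:ordered} for the triple $123$ are positive, so $\lambda_2=0$.

\smallskip
(iii) It is enough to show that the solution is trivial on every set of five nodes. On such a set take $z=(-3,1,1,1,1)$ and the ordered limit. Lemma~\ref{lem:pole}, applied to the four quadruples containing $0$, shows that $\rho$ is a multiple of $z$. No pair or triple has sum zero, so~\eqref{eq:ordered} holds for all ten triples.

Write $U_{0k}=\kappa_{0k}u_k$. The triples $0jk$ give $U_{jk}=-\kappa_{0k}(u_j+u_k)$. The other triples then give
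\[
2u_k=-(1+r_{ijk})(u_i+u_j),\qquad r_{ijk}=\frac{s_{ik}s_{0j}}{s_{ij}s_{0k}}>0\qquad(1\le i<j<k\le4).
\]
With $k=4$, the three sums $u_1+u_2$, $u_1+u_3$ and $u_2+u_3$ are positive multiples of $-u_4$. With $k=3$,
\[
(u_1+u_3)+(u_2+u_3)+r_{123}(u_1+u_2)=0 .
\]
Hence $u_4$ and the three sums vanish, so $u=0$ and $U=0$. By~\eqref{eq:E2} the solution is trivial.
\end{proof}

\begin{corollary}[Exact number of traits]\label{cor:main}
Fix any positive $\beta$. In either model, for almost all outside and loss rates, $\theta$ is identified if and only if $L$ is at least the entry of Table~\ref{tab:main}.
\end{corollary}

\begin{proof}
Necessity is Proposition~\ref{prop:lower}. For sufficiency, apply Theorem~\ref{thm:C} or~\ref{thm:F} to every subset of traits of the required size; the two models coincide for one trait. The scale factors of the subsets agree because $\beta\ne0$ is shared.
\end{proof}

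\begin{remark}\label{rem:exception}
The exceptional set cannot be removed. If $L=1$ and $\beta_{jk}=b\alpha_k$, the chain is reversible with law proportional to $\prod_k(\alpha_k/\gamma_k)^{x_k}\prod_{0\le i<|x|}(1+ib)$. Multiplying all the rates at which one node flips by a constant preserves this law, whatever $n$. In particular, a homogeneous household is not identified, although for $n\ge5$ the same network is identified by a generic trait.
\end{remark}

If the transmission rates are also generic, one trait does not need a complete network.

\begin{theorem}[Incomplete networks]\label{thm:sparse}
Let $L=1$, and let $G$ be a directed graph on $n\ge5$ nodes that is connected when directions are ignored. For generic $\alpha$, $\gamma$ and $(\beta_{jk})_{j\to k\in G}$, with the other transmission rates zero, $\dim\K=1$. In particular, the stationary law determines $G$ among all directed graphs.
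\end{theorem}

The proof uses a different limit and is given in Appendix~\ref{app:trees}.

\section{Estimation and interventions}\label{sec:use}

\emph{Estimation.} Multiply each equation~\eqref{eq:balance} by $h(A)$ and write the system as $M\theta'=0$. Let $\widehat M$ be the same matrix computed from the frequencies in $N$ independent households. If $\dim\K=1$, then $0$ is a simple eigenvalue of $M^\top M$, so its unit eigenvector depends smoothly on the matrix. By the central limit theorem and the delta method, the unit eigenvector of $\widehat M^\top\widehat M$ for the smallest eigenvalue, taken with positive sum, is an asymptotically normal estimator of $\theta/\|\theta\|_2$ at rate $N^{-1/2}$. Dependence between traits affects only its covariance. Compare the estimator of \cite{recke}.

\emph{Interventions.} In the community model of \cite{soma}, the outside rates of a trait are
\[
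(1-u_k)\,\alpha_k\Big[1-\varphi+\varphi\,\frac{\omega\cdot m}{\omega\cdot\bar m}\Big].
\]
Here $u$ is the intervention, which may also reduce transmission rates by given factors, $m$ is the prevalence and $\bar m$ its baseline value. The feedback parameters $\varphi\in[0,1)$ and $\omega$ do not affect the baseline law. For constant $u$ there is a unique equilibrium, and its prevalence $m^\infty$ satisfies $m^\infty\le\bar m$ \cite[Theorem~4.9 and Corollary~4.3]{soma}.

\begin{corollary}\label{cor:effect}
If $\theta$ is identified, the laws $\pi^t$ determine $m^\infty$ as a function of $(u,\varphi,\omega)$. Its value at $\varphi=0$, which depends only on these laws and on $u$, bounds it from above for all $\varphi$ and $\omega$.
\end{corollary}

\begin{proof}
Equilibria do not depend on the unit of time. Since $m^\infty\le\bar m$, the outside rates at equilibrium are at most $(1-u_k)\alpha_k$. Stationary prevalences are nondecreasing in the outside rates \cite[Lemma~4.1]{soma}.
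\end{proof}

\emph{The Tenkodogo values.} We evaluate Proposition~\ref{prop:pair} at the fitted values of \cite[Appendix~A]{soma}, with unit loss rates and coupling $0.53$; we have not reanalysed the data. The pair chain has the law
\[
\big(\pi(0,0),\pi(1,0),\pi(0,1),\pi(1,1)\big)\propto\big(b_H+b_A+2,\ ab_H+2\alpha_H,\ ab_A+2\alpha_A,\ ab_Hb_A+\alpha_Ab_H+\alpha_Hb_A\big),
\]
where $a=\alpha_H+\alpha_A$ and $b_k=\alpha_k+0.53$. Two of the five antibiotics give the following values, the last column by the delta method.
\begin{center}
\small
\begin{tabular}{lcccc}
\toprule
Antibiotic & $(\alpha_H,\alpha_A)$ & $(m_H,m_A)$ & $\chi$ & Standard error of $\hat c$\\
\midrule
Amoxicillin--clavulanic acid & $(0.24,1.28)$ & $(0.34,0.59)$ & $0.67$ & $3.9/\sqrt N$\\
Trimethoprim--sulfamethoxazole & $(0.71,0.18)$ & $(0.45,0.28)$ & $0.34$ & $3.2/\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}
They satisfy the hypothesis of Proposition~\ref{prop:pair}, so the design of that survey does identify the direction. Its size is another matter. By~\eqref{eq:direction}, the asymptotic standard error of the estimate of $\beta_{AH}-\beta_{HA}$ is about $15/\sqrt N$ for independent traits, and at most $22/\sqrt N$ in any case. A standard error of $0.5$ thus calls for roughly one to two thousand households, whereas the survey had $20$ complete pairs.

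\section{Discussion}\label{sec:discussion}

Within the household chain, tests of further antibiotics can take the place of further visits. For people, animals and soil that all interact, two generic traits suffice if the durations of carriage are shared, and five if they are not. The same theorems apply to one trait observed in several zones with different outside rates.

The assumptions matter. The traits must share their transmission rates, all nodes must be observed without error, and the households must be stationary with equal rates. An unobserved common exposure would create correlations that the model attributes to transmission. Near the exceptional set, estimates will be unstable. We have not described that set, and we do not know whether Theorem~\ref{thm:sparse} holds for every connected $\beta$ rather than for generic $\beta$.

\appendix
\section{Proof of Theorem~\ref{thm:sparse}}\label{app:trees}

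\emph{Reduction.} It suffices to find one real parameter with $\dim\K=1$ for which $\beta$ is supported on a spanning tree of $G$. Choose a total order $\prec$ on $V$, fix $\nu$ and $s$, put $\gamma_k=\delta^i\nu_k$ for the $i$-th node ($i\ge1$), and let $\delta\to0$. By~\eqref{eq:F} with $\theta'=\theta$, for generic $(\nu,s)$ the function $g$ tends to the solution of
\begin{equation}\label{eq:g}
d(A)g(A)=\sum_{k\in A}\nu_kg(A\sm k),\qquad d(A)=\nu(A)-s(A),\qquad g(\emptyset)=1 .
\end{equation}
By induction, $g(A)$ is the product of the values of $g$ on the components of $A$ in the tree. Use the unknowns $\nu'$, $s'$, $\rho_k=\gamma'_k\nu_k/\gamma_k$ and $U_{jk}=\beta'_{jk}\gamma_j/\nu_j$ for $j\prec k$. The coefficient $(s'_{jk}-\beta'_{jk})\gamma_k/\nu_k$ of the reverse direction tends to zero, so we set $U_{kj}=0$. In the limit, $F$ differs by a polynomial of degree at most two from
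\[
R(A)=\sum_{k\in A}\rho_k\frac{g(A\sm k)}{g(A)}+\sum_{j\notin A}f_j(A)\sum_{k\in A}U_{jk},\qquad f_j(A)=\frac{g(A\cup j)}{g(A)}-1 ,
\]
and $F=0$ determines $\nu'$ and $s'$ from $\rho$ and $U$. Call a tree \emph{rigid} if, for some order and generic $(\nu,s)$, the condition $\deg R\le2$ forces $U=0$ and $\rho\in\mathbb R\nu$. Since $(\rho,U)=(\nu,0)$ is always a solution, rigidity can be checked at one point. We show that every tree with at least five nodes is rigid.

Unless stated otherwise we take $\nu=1$, and $s=1$ on the edges. Then $d=1$ on connected sets, and~\eqref{eq:g} gives $g=1,2,5,14,42$ on paths with $1,\dots,5$ nodes. On the star with $b$ leaves it gives $G_b=1+bG_{b-1}$, that is $G_0,\dots,G_4=1,2,5,16,65$. On the third tree with five nodes, the fork, it gives $51$. We write $[B]$ for the coefficient of $\xi^B$ in $R$. If $\deg R\le2$, then
\[
\Delta_k(A)=R(A\cup k)-R(A)-R(k)
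\]
is additive in $A\subset V\sm k$.

\medskip
\emph{The star with centre $0$, ordered $0\prec1\prec2\prec3\prec4$.} For any three leaves, $[ijk]=8(U_{0i}+U_{0j}+U_{0k})$, so all $U_{0k}$ vanish. Subtract a multiple of $\nu$ to make $\rho_0=0$. Then $R(0\cup B)$ is additive in the set $B$ of leaves. With $b=|B|\in\{1,2,3\}$ and $e_k=\sum_{1\le j<k}U_{jk}$, it equals
\[
\frac{G_{b-1}}{G_b}\rho(B)+\Big(\frac{G_{b+1}}{G_b}-1\Big)\Big(e(B)-\sum_{j,k\in B,\ j<k}U_{jk}\Big).
\]
The case $b=2$ shows that $U_{jk}=u_j+u_k$ for some $u$. Comparing $b=1,2,3$ gives, on the leaves,
\[
\tfrac12\rho+\tfrac32e=\tfrac25\rho+\tfrac{11}5(e-u)=\tfrac5{16}\rho+\tfrac{49}{16}(e-2u).
\]
Hence $\rho=7e-22u$ and $e=8u$. But $e_k=u_1+\dots+u_{k-1}+(k-1)u_k$, so $u=0$ by induction on $k$. Thus $U=0$ and $\rho=0$.

\medskip
\emph{The path $1,2,3,4,5$, ordered $3\prec2\prec1\prec4\prec5$.} On $A=1,2,3$, the values of $\Delta_5$ are $U_{25}$, $U_{15}+U_{35}$ and $U_{25}+3U_{45}$. On $A=13,12,23,123$ they are
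\[
4U_{25}+3U_{45},\qquad\tfrac32U_{35},\qquad\tfrac32U_{15}+5U_{45},\qquad\tfrac{32}5U_{45}.
\]
Additivity gives in turn $U_{25}=0$, $U_{35}=2U_{15}$, $3U_{15}=4U_{45}$ and $U_{45}=0$. Next, $[145]=\frac12U_{31}$ gives $U_{31}=0$. Then $[245]=2U_{32}+\frac32U_{34}$ and $[1245]=\frac32(U_{32}+U_{34})$ give $U_{32}=U_{34}=0$. On $A=3,4,5,34,345$, the values of $\Delta_1$ are now
\[
3U_{21},\qquad U_{24},\qquad0,\qquad5U_{21}+\tfrac92U_{24},\qquad\tfrac{32}5U_{21}+\tfrac{28}5U_{24},
\]
so $U_{21}=U_{24}=0$. Finally $[124]=-U_{14}$. We used only the coefficients of disconnected sets, which do not contain $\rho$ for any $(\nu,s)$. Hence $U=0$ for generic $(\nu,s)$.

We may therefore treat $\rho$, with $U=0$, at another point. Change $s_{12}$ to $\frac32$, so that $g(12)=4$, $g(123)=14$ and $g(1234)=50$, and normalise $\rho_2=0$. The equations $[123]=[234]=[345]=0$ give $\rho=\lambda(-2,0,1,2,3)$. Then $R(1234)=\frac{11}{25}\lambda$, whereas $\deg R\le2$ requires the value $R(12)+R(23)+R(34)-\rho_2-\rho_3=\frac12\lambda$. So $\lambda=0$.

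\medskip
\emph{The fork with edges $13,23,34,45$, ordered $3\prec1\prec2\prec4\prec5$.} First, $[125]=2U_{35}$ gives $U_{35}=0$. Then
\[
[145]=2U_{31}+\tfrac32U_{34},\qquad[245]=2U_{32}+\tfrac32U_{34},\qquad[124]=8(U_{31}+U_{32}+U_{34}),
\]
so all $U_{3k}$ vanish. Since $\Delta_5(1)=\Delta_5(2)=0$, the values of $\Delta_5$ on $3,13,23,123$ are equal:
\[
U_{15}+U_{25}+3U_{45}=\tfrac32U_{25}+5U_{45}=\tfrac32U_{15}+5U_{45}=\tfrac{41}5U_{45}.
\]
So all $U_{j5}$ vanish. Normalise $\rho_1+\rho_2=0$, and put $U_{12}=2\lambda$ and $E=U_{14}+U_{24}$. For $B\subset12$ and $C\subset45$ we have $R(B\cup C)=\rho(B)+R(C)$. Hence $R(B\cup3\cup C)$ is affine in $B$, with slopes that do not depend on $C$. Its averages over $|B|=0,1,2$ are, for $C=\emptyset$, $4$ and $45$,
\begin{gather*}
\rho_3\big(1,\tfrac12,\tfrac15\big)+\big(0,\tfrac32\lambda,0\big),\\
\rho_3\big(\tfrac12,\tfrac15,\tfrac1{16}\big)+\rho_4\big(\tfrac12,\tfrac25,\tfrac5{16}\big)+\big(\tfrac32E,\tfrac{11}{10}(2\lambda+E),0\big),\\
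\rho_3\big(\tfrac25,\tfrac17,\tfrac2{51}\big)+\rho_4\big(\tfrac15,\tfrac17,\tfrac5{51}\big)+\rho_5\big(\tfrac25,\tfrac5{14},\tfrac{16}{51}\big)+\big(\tfrac95E,\tfrac{37}{28}(2\lambda+E),0\big).
\end{gather*}
These must be arithmetic progressions with the same step. The first gives $\rho_3=15\lambda$ and the step $-6\lambda$. The second gives $\rho_4=45\lambda$ and $E=-2\lambda$. The two steps of the third give $\rho_5=74\lambda$ and $31\rho_5=1734\lambda$. So $\lambda=0$, and only $\rho_1=-\rho_2$ and $U_{24}=-U_{14}$ remain. Since $R(13\cup C)-R(23\cup C)$ does not depend on $C$,
\[
\tfrac12\rho_1=\tfrac25\rho_1+\tfrac{11}5U_{24}=\tfrac5{14}\rho_1+\tfrac{37}{14}U_{24},
\]
and both vanish.

\medskip
\emph{Adding a leaf.} Let $T$ be a rigid tree with at least five nodes. Attach a leaf $v$ to $p\in T$, and put $v$ last in the order. On subsets of $T$ the function $R$ is that of $T$. After subtracting a multiple of $\nu$, only $\rho_v$ and the $U_{jv}$ remain, and $R(A\cup v)$ must be affine in $A\subset T$.

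Let $s_{pv}=\eta\to0$ and $\nu_v=\zeta$. By~\eqref{eq:g}, $g(A\cup v)=g(A)+\eta\psi_\zeta(A)+O(\eta^2)$, where $\psi_\zeta(\emptyset)=0$ and
\begin{equation}\label{eq:psi}
(d(A)+\zeta)\psi_\zeta(A)=\sum_{k\in A}\nu_k\psi_\zeta(A\sm k)+\xi_p\,g(A).
\end{equation}
It is therefore enough to find parameters for which $\psi_\zeta/g$ and the $f_j$, $j\in T$, are linearly independent modulo affine functions. Note that $f_j(A)=0$ for $j\in A$.

We first show that, at $\nu=s=1$, the $f_j$ are independent modulo affine functions even on the proper subsets of $T$. Let $\Phi=\sum_ju_jf_j$ be affine there, and hence additive. If $j$ has two neighbours $i$ and $k$, then $0=\Phi(ik)-\Phi(i)-\Phi(k)=2u_j$. So $u$ is supported on the leaves, and $\Phi(l)=0$ for each leaf $l$. Let $\Lambda$ be the set of leaves attached to a node $j$, with $b=|\Lambda|\ge1$. If $b=1$, then $u(\Lambda)=\Phi(j)=\Phi(j\cup\Lambda)=0$. If $b\ge2$, then for each $l\in\Lambda$,
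\[
u(\Lambda)=\Phi(j)=\Phi\big(j\cup(\Lambda\sm l)\big)=(b-1+1/G_{b-1})\,u_l .
\]
So the $u_l$ are equal, and they vanish because $G_{b-1}>1$.

This independence persists for $\nu=1$ and $s=1+\sigma$ on the edges of $T$, with $\sigma>0$ small. For these parameters, $d(A)$ is the number of components of $A$ minus $\sigma$ times its number of edges. Hence $d(A)>d(T)>0$ for every nonempty proper subset $A$, and $g>0$. Let $\zeta\to-d(T)$. By~\eqref{eq:psi}, $\psi_\zeta$ stays bounded and nonnegative on the proper subsets, so $(d(T)+\zeta)\psi_\zeta/g$ tends to a positive multiple of $\mathbf 1\{A=T\}$. By the previous paragraph, this function is not in the span of the $f_j$ and the affine functions. Hence neither is $\psi_\zeta/g$ for $\zeta$ near $-d(T)$, and the larger tree is rigid.

The star, the path and the fork are all the trees with five nodes, so induction on the number of nodes completes the proof. \qed

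\end{document}
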